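# Quadratic Lower Bounds for Connectivity Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Connectivity interdiction asks for a cut that is lightest after some of its edges are deleted within a budget $b$. Huang, Obscura Acosta and Yingchareonthawornchai solve it by evaluating $\tilde O(n^4)$ cuts, and Cong and Tian lowered this number to $O(n^3)$. We show how low it can go when the graph is accessed only through cut evaluations. With unit costs, an exact solution needs $\Omega(n^2/\log n)$ evaluations, whereas $\tilde O(n)$ suffice for global min-cut. We match this bound up to polylogarithmic factors on unit-cost multigraphs of polynomial size and weights. A $(1+\varepsilon)$-approximation needs $\Omega(n\min\{n,b,\varepsilon^{-1/2}\}/\log n)$ evaluations with unit costs, and $\Omega(n\min\{n,1/\varepsilon\}/\log n)$ with arbitrary costs. These bounds are unconditional.

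The main step is an example in which the values of $n^2/4$ near-optimal cuts can be prescribed independently. It also gives a near-quadratic distributed lower bound when parallel edges share a link, and a reduction from minimum-weight triangle when edge multiplicities are written in binary.

## 1 Introduction

An instance $(G,w,c,b)$ of *connectivity interdiction*, or *$b$-free min-cut*, consists of an undirected multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, weights and costs $w,c:E\to\mathbb Z_{>0}$, and a budget $b\in\mathbb Z_{>0}$. For $X\subseteq E$ and $k\ge0$, let
$$f_k(X)=\min\{w(X\setminus F): F\subseteq X,\ c(F)\le k\}.$$
Computing $f_k(X)$ is a knapsack problem. With unit costs, one deletes the $k$ heaviest edges.

We write $E(A,B)$ for the edges between disjoint vertex sets $A,B$, and $E[A]$ for the edges inside $A$. A cut is a set $\delta(S)=E(S,V\setminus S)$ with $\emptyset\ne S\subsetneq V$. Its *value* is $f_b(\delta(S))$, and $\mathsf{OPT}$ is the least value of a cut. The notation $\tilde O(\cdot)$ suppresses polylogarithmic factors. The following is known.

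- Zenklusen [Zen14] gave a PTAS, and polynomial-time exact algorithms for unit costs.
- Huang, Obscura Acosta and Yingchareonthawornchai [HOY24] gave an FPTAS. They truncate the weights to $\min\{w(e),\tau c(e)\}$ and evaluate the near-minimum cuts of the truncated graph. They use $\tilde O(n^4)$ cuts for an exact answer, $\tilde O(n^3)$ for ratio $1+\varepsilon$, and $\tilde O(n^2)$ for ratio $2+\varepsilon$, with $\varepsilon$ fixed.
- Cong and Tian [CT26] showed that $O(n^3)$ cuts suffice for an exact answer, using the counting theorem of [CX26].

Without deletions one can do much better than enumerating the near-minimum cuts: Mukhopadhyay and Nanongkai [MN20] find a weighted min-cut from $\tilde O(n)$ cut values. We ask whether interdiction allows the same saving.

### 1.1 Our Results and Techniques

It does not, and the right exponent is two. We use two kinds of access to the graph.

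- A *value query* $(S,k)$ returns $f_k(\delta(S))$. This is the operation kFreeWeight of the cut oracle in [HOY24], extended to all cuts.
- An *inspection* $(A,B)$ returns the multiset of pairs $(w(e),c(e))$ for $e\in E(A,B)$, without the endpoints of the edges.

An inspection reveals the entire knapsack instance of a cut, and hence its value for every budget and its truncated weight for every $\tau$. Our lower bound holds for this stronger operation.

**Theorem 1 (Lower bound).** *Let $n\ge4$, $b\ge9$ and $0\le\varepsilon\le1/500$. Consider a randomized algorithm that accesses the edges only by inspections and returns, with probability at least $2/3$, a set $S$ whose cut has value at most $(1+\varepsilon)\mathsf{OPT}$. On multigraphs with at most $n$ vertices, and with $m$, weights and costs all $O(n^2)$, it needs in the worst case*

1. *$\Omega(n\min\{n,b,\varepsilon^{-1/2}\}/\log n)$ inspections for unit costs and budgets at most $b$;*
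2. *$\Omega(n\min\{n,1/\varepsilon\}/\log n)$ inspections for general costs and budgets, even with unit weights.*

*Without the division by $\log n$, the same bounds hold for the number of bits exchanged by two players who each hold part of the edges and must both learn the output. They also hold for the product of passes and bits of memory of a streaming algorithm.*

Here $1/0=\infty$. To our knowledge, no superlinear query or communication lower bound was known for unit costs. Theorem 1 counts evaluations; it does not bound the running time of an algorithm that reads all the edges.

**Theorem 2 (Upper bound).** *Let $L=\log(2mbw_{\max})$. For arbitrary costs, a randomized algorithm finds an optimal cut with high probability, using polynomial time and $n^2L^{O(1)}$ calls to an exact knapsack solver. For unit costs, given $L$, it can access the edges through $n^2L^{O(1)}$ value queries alone.*

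Thus, for unit costs and $m,w_{\max}\le n^{O(1)}$, the exact problem has randomized value-query complexity $\tilde\Theta(n^2)$. The upper bound does not follow from learning the graph, since $m$ may far exceed $n^2$. Its exponent of $L$ is a large constant. We do not prove matching upper bounds when the minimum in Theorem 1 is much smaller than $n$.

Our example has two more consequences. In the CONGEST model, adjacent vertices exchange $O(\log n)$ bits per round. We let all parallel edges between two vertices share one such link. Each vertex initially knows $b$ and its incident edges.

**Theorem 3.** *In this model, a randomized algorithm by which all vertices learn $\mathsf{OPT}$ needs $\Omega(n^2/\log n)$ rounds. This holds for unit costs, constant diameter, polynomially bounded weights and multiplicities, and at most two distinct weights per link.*

Collecting such an input at one vertex takes $O(n^2)$ rounds, so the bound is nearly tight. Weighted min-cut takes only $\tilde O(\sqrt n)$ rounds on these networks [DEMN21].

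**Theorem 4.** *Consider unit-cost instances given as $m'$ bundles of identical parallel edges, with polynomially bounded weights and multiplicities. If $\mathsf{OPT}$ can be computed in time $O(m'^{\rho})$, where $\rho\ge1$, then the minimum weight of a triangle in a $q$-vertex graph with polynomially bounded integer weights can be computed in time $O(q^{2\rho})$.*

A near-linear algorithm would therefore give near-quadratic time for minimum-weight triangle, which is not known even for detecting an unweighted triangle. This does not rely on the APSP hypothesis, which was refuted in [AV26].

**Our Proof Method.** Take two $s$–$t$ paths, and cut the first at position $i$ and the second at position $j$. Whatever other edges are present, the weights of these cuts form a Monge matrix. This is what lets [MN20] skip most of them.

We force the interdictor to spend a fixed amount plus $i+j$ on the cut $(i,j)$. The rest of the budget goes to a bundle of $s$–$t$ edges, whose surviving weight is a convex function of $i+j$. Such a function satisfies the reverse Monge inequality. We make the two effects cancel, leaving an arbitrary matrix.

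**Theorem 5 (Main).** *For every $p\ge2$ there are an integer $W_p\le210p^2$ and subsets $S_{ij}$, $i,j\in[p]$, of a set of $2p$ vertices with the following property. For all $P,Q\in\{0,1\}^{p\times p}$ there is a unit-cost instance $G(P,Q)$ on these vertices, with $O(p^2)$ edges, weights $O(p^2)$ and budget $4p+1$, such that:*

*(i) the cut $\delta(S_{ij})$ has value $W_p-2(P_{ij}+Q_{ij})$;*

*(ii) every other cut has value greater than $W_p$;*

*(iii) the edges consist of a fixed part, a part determined by $P$, and a part determined by $Q$. The last two parts use only the weights $1$ and $8p+4$.*

The example has one degree of freedom paid for by the budget and one paid for by the remaining weight. The proof of Theorem 2 shows that a third can always be removed by moving vertices along random edges.

**Other Related Work.** Representing Monge matrices by cuts is a standard device [Ish03, SF06], and Lemma 1 is a version of it. Censor-Hillel, Khoury and Paz [CKP17] proved near-quadratic CONGEST bounds for other problems, including two in P, and we use the same simulation argument. Our upper bound builds on the truncation of [HOY24], on tree packing as used by Karger [Kar00], and on random contraction [KS96]. Aissi, Mahjoub and Ravi [AMR17] adapted contraction to the related budgeted min-cut problem, obtaining time $\tilde O(n^3)$.

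### 1.2 Organization

Section 2 constructs the example. Section 3 derives Theorems 1, 3 and 4. Section 4 proves Theorem 2.

## 2 Prescribing the Values of Cuts

**Proof Outline.** We first realize a Monge matrix by cut weights. We then add a frame that contributes a convex term and excludes all unwanted cuts. Theorem 5 follows by a choice of parameters.

The vertices are $u_0,\dots,u_p$ and $v_0,\dots,v_p$, where $u_0=v_0=s$ and $u_p=v_p=t$. Let
$$S_{ij}=\{u_0,\dots,u_{i-1}\}\cup\{v_0,\dots,v_{j-1}\}.$$
A $p\times p$ matrix $M$ is *Monge* if
$$g_{kl}:=M_{k+1,l}+M_{k,l+1}-M_{kl}-M_{k+1,l+1}\ge0\qquad(1\le k,l<p).$$

**Lemma 1.** *Let $M$ be Monge with entries in $\{0,\dots,Z\}$. Assign the nonnegative weights*

- *$g_{kl}$ to the pair $u_kv_l$, for $1\le k,l<p$;*
- *$M_{i1}+M_{ip}+2Z-M_{1p}-M_{p1}$ to the pair $u_{i-1}u_i$;*
- *$M_{1j}+M_{pj}$ to the pair $v_{j-1}v_j$.*

*Then the pairs separated by $S_{ij}$ have total weight $2M_{ij}+2Z$.*

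*Proof.* The pair $u_kv_l$ is separated when $k<i$ and $l\ge j$, or when $k\ge i$ and $l<j$. The sums of $g_{kl}$ over these two ranges telescope to
$$M_{ij}+M_{1p}-M_{1j}-M_{ip}\quad\text{and}\quad M_{ij}+M_{p1}-M_{i1}-M_{pj}.$$
Adding the weights of $u_{i-1}u_i$ and $v_{j-1}v_j$ gives the claim. ∎

**The frame.** Fix the following integers:

- *loads* $a_1,\dots,a_p,a'_1,\dots,a'_p\ge0$, and $N\ge\max_{i,j}(a_i+a'_j)$;
- weights $1\le\theta\le r_1\le\dots\le r_N$, with partial sums $h(K)=r_1+\dots+r_K$;
- the budget $b=2N+1$, and a number $T>8Z+h(N)+b\theta$.

All costs are $1$. To put *light weight* $\omega$ on a pair means to join it by $\lfloor\omega/\theta\rfloor$ edges of weight $\theta$ and $\omega\bmod\theta$ edges of weight $1$. A *heavy* edge has weight $2T$. The frame consists of

- $N+1+a_i$ heavy edges on each pair $u_{i-1}u_i$;
- $a'_j$ heavy edges, and light weight $T$, on each pair $v_{j-1}v_j$;
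- $N$ *reservoir* edges between $s$ and $t$, of weights $r_1,\dots,r_N$.

Given two Monge matrices $M,M'$ with entries in $\{0,\dots,Z\}$, we add the weights of Lemma 1 as light weights, separately for $M$ and for $M'$.

**Lemma 2.** *In this instance,*
$$f_b(\delta(S_{ij}))=T+4Z+2M_{ij}+2M'_{ij}+h(a_i+a'_j).$$
*This is at most $T+8Z+h(N)$, and every other cut has value greater than $T+8Z+h(N)$.*

*Proof.* Let $K=a_i+a'_j$. The cut $\delta(S_{ij})$ contains $N+1+K$ heavy edges and the whole reservoir. By Lemma 1, its light edges weigh $T+4Z+2M_{ij}+2M'_{ij}$. Heavy edges outweigh reservoir edges, which are at least as heavy as light edges. So it is optimal to delete all heavy edges and the $N-K$ heaviest reservoir edges. The rest of the reservoir weighs $h(K)$.

The two paths form a cycle through all vertices, which every cut crosses a positive even number of times. Any other cut therefore crosses one path at least twice. If this is the $u$-path, the cut has at least $2N+2>b$ heavy edges, so its value is at least $2T$. If it is the $v$-path, the cut has light weight at least $2T$, of which at most $b\theta$ can be deleted. Finally, $2T-b\theta>T+8Z+h(N)$. ∎

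**Finishing the proof.**

*Proof (of Theorem 5).* Take $a_i=i$, $a'_j=j$ and $N=2p$. Put $\varphi(K)=K(K+N)$ and $Z=8p^2+1$, and define
$$M_{ij}=Z-\varphi(i+j)-P_{ij},\qquad M'_{ij}=Z-\varphi(i+j)-Q_{ij}.$$
The entries lie in $\{0,\dots,Z\}$. The term $-\varphi(i+j)$ contributes $2$ to every $g_{kl}$, and the $0/1$ matrix contributes between $-2$ and $2$. So both matrices are Monge, with $g_{kl}\le4$.

Take $r_K=4(2K-1+N)$, so that $h=4\varphi$. Let $\theta=r_1=8p+4$ and $T=8Z+h(N)+b\theta+1$. By Lemma 2, the value of $\delta(S_{ij})$ is $W_p-2(P_{ij}+Q_{ij})$, where
$$W_p=T+8Z=192p^2+24p+21\le210p^2.$$
Lemma 2 also gives (ii). Part (iii) holds because the frame does not depend on $P$ or $Q$. Each pair along a path carries $O(p)$ edges, and each pair $u_kv_l$ with $1\le k,l<p$ at most eight. Hence there are $O(p^2)$ edges. ∎

## 3 Lower Bounds for Connectivity Interdiction

In *set disjointness*, Alice and Bob each hold an $N$-bit string and must decide whether the strings have a common $1$. Every randomized protocol with error at most $1/3$ needs $\Omega(N)$ bits, even with shared randomness [KS92, Raz92].

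### 3.1 Cut Evaluations

*Proof (of Theorem 1).* For part 1, let
$$p=\left\lfloor\min\left\{\frac n2,\ \frac{b-1}4,\ \frac1{11\sqrt\varepsilon}\right\}\right\rfloor\ge2.$$
Take $\lfloor(n-1)/(2p-1)\rfloor$ instances from Theorem 5 and identify their vertices $s$. Keep the budget $4p+1\le b$. Each cut of one copy is a cut of the union, and each cut of the union contains a cut of some copy. As $f_k$ is monotone under inclusion, $\mathsf{OPT}$ is the least optimum of a copy.

Give all matrices $P$ to Alice and all matrices $Q$ to Bob. Each player holds $\Omega(np)$ bits. If their inputs intersect, then $\mathsf{OPT}=W_p-4$. Otherwise $\mathsf{OPT}\ge W_p-2$. Since $\varepsilon W_p<2$, a $(1+\varepsilon)$-approximate cut has value below $W_p-2$ exactly when the inputs intersect.

By Theorem 5(iii), the players can simulate an inspection with $O(\log n)$ bits. Each announces how many of their own edges in $E(A,B)$ have weight $1$ and how many have weight $8p+4$. They run the algorithm together and inspect its output once more. This decides disjointness, so there must be $\Omega(np/\log n)$ inspections.

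For part 2, use the same graph with $p=\lfloor\min\{n/2,1/(5\varepsilon)\}\rfloor$. Exchange weights and costs, and set the budget to $W_p-4$. By exchanging deleted and surviving edges, a cut has new value at most $4p+1$ exactly when its old value is at most $W_p-4$. Values are integers and $\varepsilon(4p+1)<1$, so an approximate solution again decides disjointness.

The same reductions apply directly to communication protocols. The players simulate a streaming algorithm by sending its memory twice per pass. ∎

Lee [Lee26] showed that the min-cut value of every weighted graph is certified by $O(n\log^2n)$ cut queries chosen with full knowledge of the graph. This also fails for interdiction.

**Corollary 1.** *For even $n\ge4$, there is an $n$-vertex unit-cost instance for which every set of inspections whose answers determine $\mathsf{OPT}$ has size $\Omega(n^2/\log n)$.*

*Proof.* Repeat the proof of Theorem 5 with $p=n/2$ and the same $T$, but with $\theta=1$. The cut values in (i) are unchanged, and (ii) still holds. The multigraph now depends only on $R=P+Q$. Only the multiplicities of the weight-one edges vary, and they are affine in $R$. Our instance has $R=\mathbf 1$, the all-ones matrix.

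Fix $k$ inspections. Their answers are given by an affine function of $R$ taking $p^{O(k)}$ values. If this number is below $2^{p^2}$, two distinct $0/1$ matrices give the same answers. Let $\Delta$ be their difference. Both matrices $\mathbf 1\pm\Delta$ have entries in $\{0,1,2\}$ and give the same answers as $\mathbf 1$. One of them has an entry $2$, and hence a smaller optimum. ∎

### 3.2 Distributed Algorithms

We now store Bob's input in the reservoir, so that only two links join the players.

*Proof (of Theorem 3).* Let $N=p^2$, $a_i=i$ and $a'_j=p(j-1)$. Then $K_{ij}=a_i+a'_j$ takes each value in $[N]$ once. Let Alice and Bob hold $x,y\in\{0,1\}^N$, and set $y_0=0$. With $\varphi(K)=K(K+N)$ and $Z=\varphi(N)+1$, define
$$M_{ij}=Z-\varphi(K_{ij})-x_{K_{ij}},\qquad M'=0,\qquad h(K)=2\varphi(K)-2y_K.$$
For $M$ we have $g_{kl}\ge2p-2>0$. The weights $r_K=h(K)-h(K-1)$ satisfy $r_1>0$ and
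$$r_{K+1}-r_K=4-2y_{K+1}+4y_K-2y_{K-1}\ge0.$$
Take $\theta=1$ and $T=8Z+2\varphi(N)+b+1$. Lemma 2 gives
$$\mathsf{OPT}=T+6Z-2\max_K(x_K+y_K).$$

Add vertices $s_1,\dots,s_p,t_1,\dots,t_p$, and move the reservoir edge with index $K_{ij}$ to the pair $s_it_j$. Put $b+1$ heavy edges on $ss_1$ and $tt_1$, and on $s_1s_i$ and $t_1t_i$ for $i\ge2$. A cut separating one of these pairs has value at least $2T$, so $\mathsf{OPT}$ is unchanged. The network has $n=4p$ vertices and at most two weights per link. Its diameter is constant because all $g_{kl}$ are positive.

Alice simulates the old vertices and Bob the new ones. Only the links $ss_1$ and $tt_1$ join the two sides, so a round costs $O(\log n)$ bits. The optimum decides disjointness on $n^2/16$ bits. ∎

### 3.3 Multiplicities in Binary

*Proof (of Theorem 4).* The triangle problem amounts to minimizing $P_{\alpha\beta}+Q_{\alpha\gamma}+R_{\beta\gamma}$ over $\alpha,\beta,\gamma\in[q]$, for three matrices with entries in $\{0,\dots,J\}$, where $1\le J\le q^{O(1)}$. Let $p=q^2$. Index the rows by $i=(\alpha,\gamma)$ and the columns by $j=(\beta,\gamma')$, both in lexicographic order. Take
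$$a_i=\alpha+5q\gamma,\quad a'_j=\beta+5q(q-\gamma'),\quad N=10q^2,\quad h(K)=2JK^2,\quad\theta=1.$$
Let $Z_0=J(4q^2+100q^4)$, $Z=Z_0+3J$, $M'=0$ and
$$M_{ij}=Z_0+P_{\alpha\beta}+Q_{\alpha\gamma}+R_{\beta\gamma'}-J(\alpha+\beta)^2-10Jq^2(a_i+a'_j).$$
The entries lie in $\{0,\dots,Z\}$. Terms depending only on the row or only on the column do not affect $g_{kl}$. Hence $g_{kl}=0$ unless both $\alpha$ and $\beta$ increase at that step. In that case the square contributes $2J$ and $P$ contributes at least $-2J$.

So $M$ is Monge, with at most $(q-1)^2$ nonzero numbers $g_{kl}$. With the least admissible $T$, the instance has $\Theta(q^2)$ bundles and polynomially bounded numbers, and it can be written in time $O(q^2)$.

Put $\kappa=a_i+a'_j-5q^2=\alpha+\beta+5q(\gamma-\gamma')$. By Lemma 2, the value of $\delta(S_{ij})$ is a known constant plus
$$2(P_{\alpha\beta}+Q_{\alpha\gamma}+R_{\beta\gamma'})+2J\big(\kappa^2-(\alpha+\beta)^2\big).$$
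The second term vanishes if $\gamma=\gamma'$. Otherwise $|\kappa|\ge3q$, and it is at least $10Jq^2$. The first term lies in $[0,6J]$. So $\mathsf{OPT}$ is the constant plus twice the minimum triangle weight. ∎

## 4 Quadratically Many Evaluations Suffice

We prove Theorem 2. A min-cut computation under the costs $c$ detects and solves the case $\mathsf{OPT}=0$, so assume $\mathsf{OPT}>0$. Suppose for now that we have an integer $W$ with
$$\mathsf{OPT}\le W\le1.1\,\mathsf{OPT}.$$
Our goal is to find a *cheap* cut, meaning one of value at most $W$.

Call $X\subseteq E$ *$(x,y)$-small* if $f_x(X)\le y$. This property passes to subsets, and the parameters add under unions. For $x,y>0$, define the rescaled truncated weight
$$\mu_{x,y}(e)=\min\{c(e)/x,\ w(e)/y\},$$
and let $\mu_0=\mu_{b,W}$. We use two facts throughout.

- If $X$ is $(\lambda x,\lambda y)$-small, then $\mu_{x,y}(X)\le2\lambda$.
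- If $\mu_{x,y}(X)\le\lambda$, then $X$ is $(\lambda x,\lambda y)$-small. To see this, delete the edges whose minimum is attained by the cost.

We also use tree packing [NW61, GM98]. If a weight function $\mu$ has min-cut $\lambda>0$, one can compute in polynomial time a distribution on spanning trees that contains each edge $e$ with probability at most $2\mu(e)/\lambda$. Parallel edges are merged for this purpose.

### 4.1 The Schematic Algorithm

**Algorithm 1 (one trial).**

1. Draw a spanning tree from the distribution for $\mu_0$. Put the vertices into a row of $n$ *slots*, in depth-first preorder.
2. Regard the slots as the first $n$ leaves of a complete binary tree of height $\ell=\lceil\log_2n\rceil$. Select the depths $0$ and $\ell$, and $30$ more independently and uniformly from $\{0,\dots,\ell\}$. A *block* is a node at a selected depth whose subtree contains a slot. Its *children* are the blocks below it at the next selected depth.
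3. Repeat $512$ times: evaluate all candidates, then perform a round.

Vertices will move between slots. We also use the name of a block for the set of vertices currently in its slots.

**Candidates.** Choose two slots, possibly equal. In every block containing one of them, divide the children containing neither into maximal consecutive runs. These runs and the two slots partition $V$ into $O(1)$ classes. Every nonempty proper subset of $V$ that is a union of classes is a *candidate*. Over all choices of slots there are $O(n^2)$ candidates.

**A round.** Pick a selected depth smaller than $\ell$ uniformly. Freeze every block independently with probability $1/2$. A block at the picked depth is *active* if neither it nor any ancestor is frozen.

For a vertex set $U$ inside an active block, let $\operatorname{out}(U)$ be the set of edges from $U$ to vertices outside all active blocks. To *move $U$ along* such an edge is to put all of $U$ into the slot of its other endpoint. A fair coin chooses one of the following two steps.

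*Star step.* Every nonempty child $U$ of an active block independently picks at most one edge and moves along it. It picks $e\in\operatorname{out}(U)$ with probability
$$\frac{\mu_0(e)}{4\max\{1,\mu_0(\operatorname{out}(U))\}}.$$

*Chain step.* Pick powers of two $x\in[\frac12,b+\frac12]$ and $y\in[\frac12,W+\frac12]$ uniformly, and let $\mu=\mu_{x,y}$. Pick $\xi$ uniformly from $\{0,\frac14,\dots,\frac{99}4\}$. Do the following in every active block.

(a) A gap between consecutive nonempty children divides the block into sets $A$ and $B$. Call it *thin* if $E(A,B)$ is $\big(\frac{b+1/2-x}2,\frac{W+1/2-y}2\big)$-small. The thin gaps divide the block into *pieces*. Evaluate $\delta(U)$ for each nonempty piece $U\ne V$.

(b) Lay the pieces end to end on the real line, giving $U$ a half-open interval of length $\min\{1,\mu(\operatorname{out}(U))\}$. Start a *group* at the first piece and at every piece whose interval meets $\xi+25\mathbb Z$.

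(c) Gather the first group into one of its nonempty slots, and do the same for the last group. Move every other group $U$ along an edge of $\operatorname{out}(U)$ drawn in proportion to $\mu$.

Each of these other groups starts at or before a point $z\in\xi+25\mathbb Z$ and ends where the piece containing $z+25$ begins. It therefore satisfies
$$\mu(\operatorname{out}(U))\ge24.\tag{1}$$

### 4.2 Analysis

Fix an optimal cut $C^*=\delta(S^*)$ and its optimal deletion set $F^*$. Color the vertices by their side of $S^*$. Each slot permanently takes the color of its initial vertex.

**Lemma 3.** *With probability $L^{-O(1)}$, steps 1 and 2 give the following properties.*

*(i) There are at most eight color changes between consecutive slots.*

*(ii) Every block with more than two children has a child, its pivot, such that the block's slots to the left of the pivot share a color, and so do those to the right.*

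*Proof.* We have $\mu_0(C^*)\le2$. Every cut has $\mu_0$-weight above $0.9$, since otherwise its value would be at most $0.9W<\mathsf{OPT}$. So the tree crosses $C^*$ at most $40/9$ times in expectation, and at most four times with probability at least $1/9$. The tree paths between consecutive vertices in preorder use each tree edge at most twice. This gives (i).

At most $16$ slots are adjacent to a color change, and their pairs have at most $15$ lowest common ancestors. With probability at least $(\ell+1)^{-30}$, the depth of each such ancestor and the following depth are both selected. Then a block having two of these slots in different children has only two children. In any other block, all color changes lie inside one child. This gives (ii). ∎

Assume these properties. A round is *legal* if afterwards every vertex is in a slot of its own color. The statements below assume that all earlier rounds were legal.

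A block is *mixed* if it contains vertices of both colors. By (i), there are at most $8\cdot32=256$ mixed blocks. A mixed block with no mixed child is *critical*. Distinct critical blocks are disjoint.

By (ii), a critical block has a nonempty child, its *center*, such that the nonempty children on each side share a color. (If the pivot is empty, take a nearest nonempty child.) Ignoring empty children, each critical block is therefore of one of two types:

- a *star*, in which one child, which we fix and call *odd*, differs in color from all the others;
- a *chain*, which has exactly one color change, with at least two children on each side.

**Lemma 4.** *If there are at most two critical blocks, then $S^*$ is a candidate.*

*Proof.* Choose a slot in the center of each critical block. Every mixed block then contains a chosen slot. It suffices to show that every run is monochromatic.

This is clear in a block that is not mixed. In a critical block, each run lies on one side of the center. Any other mixed block has a mixed child. If the block has at most two children, a run is a single child without a chosen slot, so it is not mixed. Otherwise the mixed child is the pivot, and each run lies on one side of it. ∎

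For $X\subseteq E$, write $c^*(X)=c(X\cap F^*)$ and $w^*(X)=w(X\cap(C^*\setminus F^*))$. Then $X\cap C^*$ is $(c^*(X),w^*(X))$-small. Also $c^*(E)\le b$ and $w^*(E)\le W$. Let $Y$ be the set of edges of $C^*$ that do not lie inside a critical block.

**Lemma 5.** *If there are at least three critical blocks, one of the following holds.*

*(i) Some star has an odd child $B$ with $\mu_0(\delta(B)\setminus C^*)\ge1/20$.*

*(ii) For some chain and some choice of $x,y$ in the chain step, the gap at its color change is thin and $\mu_{x,y}(Y)\le12$.*

*Proof.* Suppose (i) fails, and fix three critical blocks. Let $U$ be a nonempty union of odd children of the stars among them. The set $\delta(U)\setminus C^*$ is $(0.15b,0.15W)$-small. Call $U$ *$c$-large* if $c^*(\delta(U))>2b/3$, and *$w$-large* if $w^*(\delta(U))>2W/3$. It is large in at least one sense, since otherwise $\delta(U)$ would have value at most $0.82W<\mathsf{OPT}$.

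For distinct unions $U,U'$, every edge lies in at most two of $\delta(U)$, $\delta(U')$ and $\delta(U\triangle U')$. So these three unions cannot all be $c$-large, nor all $w$-large. With three stars, the seven unions and these triples would form the Fano plane. Every two-coloring of that plane has a monochromatic line, so there are at most two stars. If there are exactly two, then both a $c$-large and a $w$-large union exist.

Call a chain $D$ among the three blocks *$c$-bad* if $c^*(E[D])$ exceeds $b/3$ and also exceeds $c^*(E[D'])$ for every other such chain $D'$. At most one chain is $c$-bad. None is $c$-bad if some $U$ is $c$-large, because $\delta(U)$ and $E[D]$ are disjoint. Define *$w$-bad* in the same way, using $w^*$ and $W$. With $\sigma\le2$ stars there are $3-\sigma$ chains, of which at most $2-\sigma$ are bad. Let $D$ be a chain that is not bad, and set
$$x^*=b+\tfrac12-2c^*(E[D]),\qquad y^*=W+\tfrac12-2w^*(E[D]).$$

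If $c^*(E[D])\le b/3$, then $x^*\ge b/3+\frac12$. Otherwise another chain $D'$ has $c^*(E[D'])\ge c^*(E[D])$. As $Y$, $E[D]$ and $E[D']$ are disjoint,
$$c^*(Y)\le b-2c^*(E[D])=x^*-\tfrac12.$$
In both cases $x^*\ge\frac12$ and $c^*(Y)\le3x^*$. Likewise $y^*\ge\frac12$ and $w^*(Y)\le3y^*$.

Round $x^*,y^*$ down to powers of two $x,y$. Then $Y$ is $(6x,6y)$-small, so $\mu_{x,y}(Y)\le12$. The edges inside $D$ that cross its color change are exactly $E[D]\cap C^*$. This gap is thin because $x\le x^*$ and $y\le y^*$. ∎

Let $\Phi$ count the mixed blocks, counting twice those with more than two nonempty children. Then $1\le\Phi\le512$. Vertices move only into nonempty slots, so a legal round cannot increase $\Phi$.

**Lemma 6.** *Suppose there are at least three critical blocks. With probability $\Omega(L^{-2})$, the next round evaluates a cheap cut, or is legal and decreases $\Phi$.*

*Proof.* Let $D$ be the star or chain given by Lemma 5. Condition on the following event of constant probability: the depth of $D$ is picked, $D$ and its ancestors are not frozen, all other mixed blocks are frozen, and the step matching the type of $D$ is chosen. This has three consequences.

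- $D$ is the only active mixed block.
- Every edge of $C^*$ in a set $\operatorname{out}(U)$ belongs to $Y$. Indeed, a critical block either lies within one block of the picked depth, or is frozen and contains no active block.
- For fixed positive weights, a fixed set $X\subseteq\delta(D)$ has at least a quarter of its weight in $\operatorname{out}(D)$ with probability at least $1/3$. Indeed, each of its edges lies in $\operatorname{out}(D)$ with probability at least $1/2$.

Note also that disjoint sets $U$ have disjoint sets $\operatorname{out}(U)$.

*Suppose $D$ is a star* with odd child $B$. With probability at least $1/3$, we have $z:=\mu_0(\operatorname{out}(B)\setminus C^*)\ge1/80$. Then $B$ moves along an edge outside $C^*$ with probability at least $z/(4(z+2))=\Omega(1)$. Independently, the probability that some other child picks an edge of $C^*$ is at most $\mu_0(C^*)/4\le1/2$. All children of active blocks are monochromatic. So with constant probability the round is legal and $D$ ceases to be mixed.

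*Suppose $D$ is a chain.* The numbers $x,y$ of Lemma 5 are picked with probability $\Omega(L^{-2})$. Let $U$ be the piece immediately to the right of the color change, and let $X=E(U,V\setminus D)$. Every edge from $U$ to $D\setminus U$ crosses one of the at most two thin gaps bordering $U$. These edges therefore form a $(b+\frac12-x,W+\frac12-y)$-small set.

If $\mu(X)\le1$, then $\delta(U)$ is $(b+\frac12,W+\frac12)$-small. By integrality it is cheap, and it is evaluated in (a).

Otherwise, with probability at least $1/3$, the interval of $U$ has length at least $1/4$. Then $U$ starts a group with probability at least $1/100$, in which case all groups are monochromatic. By (1), the probability that some group picks an edge of $C^*$ is at most $\mu(Y)/24\le1/2$. If none does, the round is legal. It leaves $D$ with at most two nonempty children, down from at least four, so $\Phi$ decreases. ∎

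### 4.3 Finishing the Proof of Theorem 2

**Correctness.** The potential $\Phi$ can decrease at most $511$ times. By Lemmas 3, 4 and 6, a trial evaluates a cheap cut with probability $L^{-O(1)}$. Hence $L^{O(1)}$ trials find one with high probability.

To remove the assumption on $W$, first try the $O(L)$ values $\lfloor1.1^i\rfloor$ up to $1.1\,mw_{\max}$. One of them lies in $[\mathsf{OPT},1.1\,\mathsf{OPT}]$, so the best cut found has value $W'\le1.1\,\mathsf{OPT}$. For any $W\le W'$, the trials find a cheap cut with high probability if one exists. Binary search on $[1,W']$ therefore gives an optimal cut.

**Number of evaluations.** A trial solves $O(n^2)$ knapsack instances for the candidates and $O(n)$ for the gaps and pieces. Each is on a set $E(A,B)$. All other work takes polynomial time and uses only the totals $\mu_{x,y}(E(\{u\},\{v\}))$, for $O(1)$ pairs $(x,y)$. The initial test uses the totals $c(E(\{u\},\{v\}))$.

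**Unit costs.** It remains to compute these quantities by value queries. The $k$-th largest weight in a cut is $f_{k-1}-f_k$, which is zero if the cut has fewer than $k$ edges. For any $\tau\ge0$, binary search on $k$ thus gives the number and the total weight of the cut edges heavier than $\tau$. The identity
$$2\chi_{E(A,B)}=\chi_{\delta(A)}+\chi_{\delta(B)}-\chi_{\delta(A\cup B)}$$
between incidence vectors, with $\delta(V)=\emptyset$, gives the same two quantities for $X=E(A,B)$. They determine $|X|$ and $\sum_{e\in X}\min\{w(e),\tau\}$, and hence $\mu_{x,y}(X)$.

Finally, for integer $k$, find by binary search the least integer $\tau\ge0$ such that at most $k$ edges of $X$ are heavier than $\tau$. Then
$$f_k(X)=\sum_{e\in X}\min\{w(e),\tau\}-k\tau.$$
Each required quantity therefore costs $O(L^2)$ value queries. ∎
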